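# Accuracy Limits of Schmidt Filtering on Drifting Maps: Gauge Analysis and Filter Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a Schmidt filter can localize against a map whose keyframe errors accumulate. We use the linearized Gaussian model of the filter of Zhang, Song, Huang, Xiong and Wang, with the true map covariance. That covariance can be written in many equivalent gauges. First, we prove a lower bound for every covariance and every gauge. Consider a closed route of $T$ updates and a measured direction in which the odometry error stays bounded, such as roll or pitch. The largest RMS error relative to the map is at least a quarter of the map's drift over $\sqrt T$ updates, minus a noise term. With exact odometry and matches this is tight up to a constant: over laps of a loop-closed random-walk map with $m$ keyframes, the best gauge gives error $\Theta(T^{1/4})$ for $m\le T\le m^2/1000$. Second, for loop-free pose graphs, routes that never turn back, and one keyframe per update, we construct a gauge in which the unchanged Schmidt filter equals the full Kalman filter. An example shows that this improves the drift rate of the first-keyframe gauge by an arbitrarily large factor. Finally, changing one gain removes the gauge dependence and escapes the lower bound, at the same linear cost.

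## I. Introduction

A robot uses a pre-built map to keep its localization error from growing. The map has errors of its own, and a Kalman filter that estimates them takes quadratic time per update. The Schmidt filter [2] freezes the map but keeps its correlation with the robot, and takes linear time.

Zhang et al. [1] apply this idea to gravity-unaligned keyframe maps. Their filter estimates a visual-inertial odometry (VIO) state and an *augmented variable*, the transformation between the odometry frame and the map frame. They show that an imperfect map adds six unobservable directions, and they construct Jacobians that preserve them.

We ask how accurate this design can be when the map *drifts*, so that distant keyframes are less accurately related than nearby ones. The equations of [1] allow such a covariance, but its simulations perturb the keyframes independently. The six directions leave the designer a choice, because the covariance may be expressed relative to the first keyframe, the centroid, or any other *gauge*. This choice does not affect the Kalman estimate of the local pose or of the pose relative to a keyframe. For the linearized Schmidt filter we reach three conclusions. **a)** On closed routes, no gauge lets the filter follow the map in a measured direction where the odometry does not drift. **b)** On routes that advance through a loop-free map, one gauge makes the filter exactly optimal. **c)** On such a route, the usual gauge can waste almost all of the map's information about the local pose.

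The contributions are:

- A lower bound on the error relative to the map, for every map covariance and gauge, with an arbitrary linear VIO model that is stable in the direction considered (Theorems 4 and 5).
- Upper bounds that match it up to constants when odometry and matches are exact (Theorems 6 and 7).
- An optimal gauge for loop-free maps, and an example in which its benefit is unbounded (Theorems 8 and 9).
- A gauge-independent, linear-time filter whose error relative to the matched keyframe is at most the match noise, on every map (Theorem 10).

## II. Related works

### A. Schmidt filters for localization

DuToit et al. [3] apply the Schmidt filter to correlated maps. They also split a map into submaps with separate transformations, in order to save computation. Geneva et al. [4] use the filter within SLAM, and [1] combines it with keyframe maps and invariant errors. It is well known that the Schmidt covariance is at least the Kalman covariance [3], and the gap has been examined in simulation [5]. We know of no earlier bound on this gap that holds in all gauges.

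### B. Gauge freedom

Gauge changes of a covariance are the S-transformations of geodesy [6]. The centroid gauge is an instance of the inner constraints used in bundle adjustment [7]. For optimization-based visual-inertial estimation, the common treatments of the gauge give essentially the same accuracy [8]. We show that this fails for the Schmidt filter.

### C. Relative localization

Navigating relative to a nearby keyframe is the basis of teach-and-repeat systems [9]. Giving the map-to-odometry transformation process noise is also a familiar remedy for map drift. For random-walk errors it amounts to classical state augmentation. Our filter in Sec. VI follows these ideas, while keeping the exact covariance for an arbitrary map. The telescoping identity (5) is the standard one for successive projections [10].

## III. Preliminary and problem statement

### A. Notation

All random variables are jointly Gaussian with mean zero. For scalars, $\langle y,z\rangle=\mathbb E[yz]$ and $\|y\|^2=\mathbb E[y^2]$. Two random vectors are orthogonal if all their entries are.

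Let $a_t$ be the error of the VIO state, which may contain velocity, biases and cloned poses. Its pose part is $x_t\in\mathbb R^6$. Let $\tau_t\in\mathbb R^6$ be the error of the augmented variable, and $e_0,\dots,e_{m-1}\in\mathbb R^6$ the keyframe errors. All pose errors are right-invariant and expressed in the odometry frame. In the notation of [1],

$$
\tau=\big(\xi_{\theta_{LG}},\ \xi_{p_{LG}}+(\xi_{\theta_{LI}}-\xi_{\theta_{LG}})\times{}^Lp_G\big),\qquad e_j=\mathrm{Ad}_{{}^LT_G}\,\epsilon_{KF_j}.
$$

This change of coordinates does not mix active and frozen variables, so it leaves the Schmidt filter unchanged.

### B. The linearized localization problem

We evaluate Jacobians at the true state, so the observability constraint of [1] holds without modification. As in [1], features are eliminated and the remaining measurement noise is treated as white. For $t=1,\dots,T$, the propagation and the residual are

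$$
a_t^-=\Phi_ta_{t-1}+w_t,\qquad
\nu_t=\begin{bmatrix}H_ta_t^-\\ G_ta_t^--\sum_jG_{t,j}(\tau_{t-1}+e_j)\end{bmatrix}+n_t. \tag{1}
$$

The upper rows are local observations and the lower rows are map observations. Either block may be empty, and the matrices are arbitrary. The variables $\tau$ and $e_j$ enter only through their sum, which expresses the six unobservable directions.

A *route* $j_0,\dots,j_T$ names the robot's current keyframe. The first match initializes

$$
\tau_0=x_0-e_{j_0}-\eta. \tag{2}
$$

The vectors $a_0$, $\eta$, $(e_j)_j$, $w_1,n_1,w_2,n_2,\dots$ are independent, and the filter knows their covariances. The keyframe errors may be arbitrarily correlated with each other.

Let $\Pi_t$ be the entrywise orthogonal projection onto the span of the entries of $\nu_t$. Thus $\Pi_ty=\operatorname{cov}(y,\nu_t)\operatorname{cov}(\nu_t)^\dagger\nu_t$. The Schmidt update is

$$
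a_t=a_t^--\Pi_ta_t^-,\qquad \tau_t=\tau_{t-1}-\Pi_t\tau_{t-1}. \tag{3}
$$

We write $a_t^V$ and $x_t^V$ for the errors of pure VIO, the Kalman filter that uses only the local rows.

**Definition 1** (Gauge). A change of gauge replaces every $e_j$ by $e_j-g$, where $g\in\mathbb R^6$ is any linear function of the keyframe errors.

The stored poses and the measurements stay the same, and only the covariance given to the filter changes. The choice $g=e_0$ is the first-keyframe gauge. The choice $g=\frac1m\sum_je_j$ is the centroid gauge.

The error of the robot's pose relative to its current keyframe is

$$
\varepsilon_t=x_t-\tau_t-e_{j_t}. \tag{4}
$$

This is the error that matters when the robot follows a path drawn on the map. For a unit vector $u\in\mathbb R^6$, put

$$
E_t=\|u^\top\varepsilon_t\|,\qquad
\gamma(\ell)=\min_{0\le t\le T-\ell}\|u^\top(e_{j_{t+\ell}}-e_{j_t})\|.
$$

The quantity $\gamma(\ell)$ is the drift of the map over $\ell$ updates. It does not depend on the gauge.

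**Definition 2** (Stable and measured directions). The direction $u$ is *$\beta$-stable* if $\|u^\top\eta\|\le\beta$ and $\|u^\top x_t^V\|\le\beta$ for $0\le t\le T$. It is *$\beta$-measured* at time $t$ if some linear combination of the entries of $\nu_t$ equals

$$
u^\top(x_t^--\tau_{t-1}-e_{j_t})+v_t,
$$

where $v_t$ is a linear function of $n_t$ with $\|v_t\|\le\beta$.

Roll and pitch are the intended examples. Gravity makes them observable to VIO, while a map built from vision alone drifts in both.

The *exact model* is the special case $a_t=0$, $\eta=0$, $\nu_t=-\tau_{t-1}-e_{j_t}$. There every direction is $0$-stable and $0$-measured.

## IV. Accuracy analysis on closed routes

### A. Lower bounds for every gauge

Let $\delta_t=u^\top(\tau_{t-1}-\tau_t)$ be the correction of the augmented variable. By (3) and Pythagoras' theorem,

$$
\Lambda(s,t):=\sum_{i=s+1}^t\|\delta_i\|^2=\|u^\top\tau_s\|^2-\|u^\top\tau_t\|^2. \tag{5}
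$$

A gauge can make $\|u^\top\tau_0\|$ arbitrarily large, so (5) alone does not limit the corrections. Returning to the first keyframe does.

**Lemma 3** (Correction budget of a closed route). *Let $j_T=j_0$. Let $u$ be $\beta$-stable, and $\beta$-measured at time $T$. Then in every gauge $\Lambda(0,T)\le(E_T+4\beta)^2$.*

*Proof.* See Appendix A. ∎

**Theorem 4** (Largest error on a closed route). *Under the assumptions of Lemma 3, for every map covariance, every gauge and every integer $1\le\ell\le\sqrt T$,*

$$
\max_{0\le t\le T}E_t\ \ge\ \frac{\gamma(\ell)}4-3\beta .
$$

*Proof.* See Appendix B. ∎

The gauge may be chosen with full knowledge of the route and of all matrices in (1). By comparison, the Kalman filter estimates the same relative pose to within $\beta$ whenever $u$ is $\beta$-measured.

Over repeated laps, the bound extends to the trajectory error $\bar E=(\frac1T\sum_{t=1}^TE_t^2)^{1/2}$, with one additional term.

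**Theorem 5** (Trajectory error over repeated laps). *Let $j_t=t\bmod m$ and $T=Lm$ for an integer $L\ge2$. Let $u$ be $\beta$-stable, and $\beta$-measured at all times $1,\dots,T$. Let $\sigma=\max_j\|u^\top e_j\|$ in the gauge used. Then for every integer $1\le\ell\le\sqrt T$,*

$$
\bar E\ \ge\ \frac{\gamma(\ell)}8-\beta-\frac12\sqrt{\beta\sigma}.
$$

*Proof.* See Appendix B. ∎

### B. Matching upper bounds

The scale $\sqrt T$ is correct for general drift profiles.

**Theorem 6** (Best gauge for one lap). *Consider the exact model with $T=m\ge4$ and $j_t=t\bmod m$. Suppose the differences $e_j-e_0$, $1\le j<m$, have a nonsingular joint covariance. Fix $u$, let $\ell=\lfloor\sqrt m\rfloor$, and put*

$$
\Gamma=\max_{|s-t|\le\ell}\|u^\top(e_{j_s}-e_{j_t})\|.
$$

*Then some gauge, which may depend on $u$, achieves $\max_tE_t\le8\Gamma$.*

*Proof.* See Appendix C. ∎

If $\|u^\top(e_i-e_j)\|$ is a nondecreasing function of distance along the loop, then $\Gamma=\gamma(\ell)$. For every such map, the infimum of $\max_tE_t$ over all gauges lies between $\gamma(\ell)/4$ and $8\gamma(\ell)$.

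For many laps we consider the *ring map*. Its six coordinates are independent random walks with step variance $r>0$, each conditioned to close after $m$ steps. Hence

$$
\|u^\top(e_i-e_j)\|^2=r\,|i-j|\,(m-|i-j|)/m. \tag{6}
$$

**Theorem 7** (Fourth-root law). *On the ring map, let $j_t=t\bmod m$ and $T=Lm\le m^2/1000$, with $L$ a positive integer.*

1. *Under the assumptions of Lemma 3, every gauge has $\max_tE_t\ge0.24\sqrt r\,T^{1/4}-3\beta$. In the exact model with $L\ge2$, every gauge also has $\bar E\ge0.12\sqrt r\,T^{1/4}$.*
2. *In the exact model, the centroid gauge has $E_t\le\sqrt r\,(t/2)^{1/4}$ for all $t\le T$.*
3. *In the exact model, the first-keyframe gauge has $\max_tE_t^2=r\lfloor m^2/4\rfloor/m$.*

*Proof.* See Appendix D. ∎

In the exact model, the centroid gauge is therefore within a factor of four of the best largest error. On one lap its variance is of order $\sqrt m$, against order $m$ for the first-keyframe gauge.

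### C. Intuitive explanations

The robot stays aligned with a drifting map only if the augmented variable keeps moving. The Schmidt filter treats that variable as a constant, so each correction lowers its variance. In the exact model $\tau_t\perp\varepsilon_t$, which gives

$$
E_t^2=\|u^\top e_{j_t}\|^2-\|u^\top\tau_t\|^2.
$$

Thus the error at a keyframe never decreases from one visit to the next. Its square grows by exactly the sum of the squared corrections made in between. A filter with error $E$ can afford corrections of size about $E/\sqrt T$. It then needs $\sqrt T$ updates to move by $E$, and during that time the map drifts by $\gamma(\sqrt T)$.

## V. Accuracy analysis on loop-free maps

### A. A gauge that attains the Kalman filter

Call a map *loop-free* if its keyframes form a tree and the differences $d=e_{\rm child}-e_{\rm parent}$ across its edges are independent. Their $6\times6$ covariances are arbitrary. Root the tree at $j_0$. A route *advances* if each $j_t$ is $j_{t-1}$ or a descendant of it.

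**Theorem 8** (Optimal gauge). *Let the route advance on a loop-free map, and let the map rows at time $t$ involve no keyframe other than $j_t$. In the gauge*

$$
g=\sum_j(2-\deg j)\,e_j-e_{j_0}, \tag{7}
$$

*the Schmidt filter has the same errors $a_t$, $\tau_t$ and $\varepsilon_t$ as the full Kalman filter, at every time.*

*Proof.* See Appendix E. ∎

The gauge (7) depends on the starting keyframe, but not on the branches taken later. For a chain entered at its first keyframe, it fixes the *last* keyframe.

### B. The cost of the first-keyframe gauge

Consider a robot on a straight road that passes keyframe $t$ at time $t$, at unit spacing. We follow the pitch and height coordinates and take the other four to be independent of them. The lever-arm matrix is $B_t=\begin{bmatrix}1&0\\t&1\end{bmatrix}$. With $a_t=x_t$ and $x_0=0$, the model is

$$
\begin{aligned}
x_t^-&=x_{t-1}+(0,w_t)^\top,\\
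e_t&=e_{t-1}+B_t(\varphi_t,\chi_t)^\top,\\
\nu_t&=x_t^--\tau_{t-1}-e_t+B_tn_t .
\end{aligned}\tag{8}
$$

The independent scalars $w_t,\varphi_t,\chi_t$ have variances $q>0$, $r_\theta>0$ and $r_h\ge0$. The vectors $n_t$ and $\eta$ have covariance $\kappa I$, with $\kappa\ge0$. The odometry knows its pitch, and its height variance without the map is $qT$.

**Theorem 9** (Unbounded effect of the gauge on local drift). *In model (8) with keyframes $0,\dots,T$, the local height variance of the Schmidt filter at time $T$ is*

- *at least $qT-C$ in the first-keyframe gauge, where $C$ depends only on $q,r_\theta,\kappa$;*
- *at most $(r_h+\kappa)T+2\kappa$ in the last-keyframe gauge.*

*Proof.* See Appendix F. ∎

With the first keyframe fixed, an arbitrarily long map reduces the height variance by only a constant. The same filter, on the same data, improves the drift rate by a factor of at least $q/(r_h+\kappa)$ when the last keyframe is fixed.

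## VI. Schmidt filter with a moving gauge

Theorem 4 shows that choosing a gauge is not enough on closed routes. We therefore change the update of the augmented variable to

$$
\tau_t=\tau_{t-1}-\Pi_t(\tau_{t-1}+e_{j_t}). \tag{9}
$$

The Schmidt filter discards the Kalman correction of the current keyframe. Rule (9) applies that correction to the augmented variable. The stored map remains frozen.

**The update.** Write $s=(a,\tau)$ for the active error, and write (1) as $\nu=H_ss+H_ee+n$.

1. Compute $S=\operatorname{cov}(\nu)$, $C_s=P_{ss}H_s^\top+P_{se}H_e^\top$ and $C_e=P_{es}H_s^\top+P_{ee}H_e^\top$.
2. Let $C_a,C_\tau$ be the row blocks of $C_s$, and let $C_{j_t}$ be the block of $C_e$ for the current keyframe. Set $K=\begin{bmatrix}C_a\\C_\tau+C_{j_t}\end{bmatrix}S^\dagger$, and correct the active estimate by $-K\nu$.
3. Set $P_{ss}\leftarrow P_{ss}-KC_s^\top-C_sK^\top+KSK^\top$ and $P_{se}\leftarrow P_{se}-KC_e^\top$.

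**Theorem 10** (Guarantees of the moving gauge). *In model (1)–(2), for every map covariance and route:*

1. *The reported covariance is exact, and $\operatorname{cov}(a_t)\preceq\operatorname{cov}(a_t^V)$.*
2. *The errors $a_t$ and $\varepsilon_t$ do not depend on the gauge.*
3. *$E_t\le\beta$ whenever $u$ is $\beta$-measured at time $t$.*
4. *Under the assumptions of Theorem 8, $a_t$ and $\varepsilon_t$ are the Kalman errors.*

*Proof.* See Appendix E. ∎

**Complexity analysis.** Suppose the active dimension, the residual dimension and the number of keyframes per update are bounded. Computing $C_e$ and updating $P_{se}$ then take $O(m)$ operations, as in [1]. The storage is unchanged.

## VII. Discussion

The filter in Theorem 4 has the correct unobservable subspace and reports its covariance exactly. Its loss comes from the Schmidt gain, so it remains even when linearization is ideal.

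The results have the following limits. They concern the linearized model with the true map covariance, and we report no experiments. Theorem 4 is informative only when the map's drift over $\sqrt T$ updates exceeds $12\beta$, so it may say nothing in directions where the odometry drifts too. The moving gauge is not claimed to be optimal on maps with loops, or to improve the local pose on every map. If the map frame has a surveyed physical meaning, (9) can increase the error with respect to that frame.

## VIII. Conclusion

Preserving the six unobservable directions of an imperfect map does not make a Schmidt filter independent of the gauge. For routes that advance through a loop-free map, the right gauge gives the full Kalman accuracy in linear time. On closed routes, in stable and measured directions, every gauge incurs an error at least proportional to the map's drift over $\sqrt T$ updates, up to a noise term. Transferring the current keyframe's gain to the augmented variable removes this error. The best local-pose accuracy attainable in linear time on maps with many loops remains open.

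## Appendix A. Proof of Lemma 3

We first establish two facts.

**Comparison with VIO.** For all $t$,

$$
\operatorname{cov}(a_t,\tau_t)\preceq\operatorname{cov}(a_t^V,\tau_0), \tag{10}
$$

where both sides denote the covariance of the stacked vector. Equality holds at $t=0$. For the induction step, consider the gain that applies the VIO gain to the local rows, ignores the map rows, and leaves $\tau$ alone. Propagation followed by this update is a linear map plus independent noise. It therefore preserves the ordering, and it takes $(a_{t-1}^V,\tau_0)$ to $(a_t^V,\tau_0)$. The projection (3) gives a covariance no larger than that of any other gain, which proves (10).

**Orthogonality.** If $u$ is $\beta$-measured at time $t$, then $\rho_t:=u^\top\varepsilon_t+v_t$ lies in the span of $\nu_t$, by Definition 2 and (3). Hence

$$
\rho_t\perp a_t,\tau_t,\qquad\|\rho_t\|\le E_t+\beta. \tag{11}
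$$

In the rest of Appendices A and B, the symbols $x,\tau,e,\eta,\varepsilon$ denote components along $u$. By (10), $\|x_t\|\le\beta$.

Put $\Lambda=\Lambda(0,T)$. By (10), the covariance matrix of $(x_T^V,\tau_0)$ minus that of $(x_T,\tau_T)$ is positive semidefinite. Its first diagonal entry is at most $\beta^2$, and its second is $\Lambda$. Also $\langle x_T^V,\tau_0\rangle=\langle x_T^V,x_0\rangle$, by (2) and independence. Therefore

$$
|\langle x_T,\tau_T\rangle|\le\beta^2+\beta\sqrt\Lambda. \tag{12}
$$

Let $y=x_0-\eta$, $\zeta=y-v_T$ and $\Delta=\tau_0-\tau_T$. Independence gives $\langle\tau_0,\zeta\rangle=\|y\|^2\le2\beta^2$ and $\|\zeta\|\ge\|y\|$. Since $j_T=j_0$, the keyframe error cancels between (2) and (4), so

$$
\Delta=\zeta+\rho_T-x_T.
$$

Using (11) and (12),

$$
\begin{aligned}
\Lambda&=\|\Delta\|^2+2\langle\tau_T,\Delta\rangle\\
&=\|\Delta\|^2+2\langle\tau_0-\Delta,\zeta\rangle-2\langle\tau_T,x_T\rangle\\
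&=\|\rho_T-x_T\|^2-\|\zeta\|^2+2\|y\|^2-2\langle\tau_T,x_T\rangle\\
&\le(E_T+\beta)^2+5\beta^2+2\beta\sqrt\Lambda .
\end{aligned}
$$

Hence $(\sqrt\Lambda-\beta)^2\le(E_T+\beta)^2+6\beta^2\le(E_T+3\beta)^2$. ∎

## Appendix B. Proofs of Theorems 4 and 5

By (4), for $0\le i\le T-\ell$,

$$
\gamma(\ell)\le E_i+E_{i+\ell}+2\beta+\|\tau_i-\tau_{i+\ell}\|. \tag{13}
$$

**Theorem 4.** Let $E=\max_tE_t$ and $k=\lfloor T/\ell\rfloor\ge\sqrt T/2$. Sum (13) over $i=0,\ell,\dots,(k-1)\ell$. By Cauchy–Schwarz and Lemma 3,

$$
k\gamma(\ell)\le2k(E+\beta)+\sqrt{T\Lambda(0,T)}\le2k(E+\beta)+2k(E+4\beta).
$$

Thus $\gamma(\ell)\le4E+10\beta$. ∎

**Theorem 5.** The interval $(\lceil L/2\rceil m,\,T]$ contains at least $T/3$ integers. One of them, $t$, has $E_t\le\sqrt3\,\bar E$. Choose $s\in[1,m]$ with $s\equiv t\pmod m$. Then $t-s\ge T/2$, and both times have the same keyframe error $e$.

For $i\in\{s,t\}$ we have $x_i+v_i-e=\tau_i+\rho_i$. By (11),

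$$
\|\tau_i\|^2=\|x_i+v_i-e\|^2-\|\rho_i\|^2.
$$

Since $e\perp v_i$, equation (5) gives

$$
\Lambda(s,t)\le\|\rho_t\|^2+\|x_s+v_s\|^2-2\langle e,x_s-x_t\rangle\le(E_t+\beta)^2+4\beta^2+4\beta\sigma .
$$

So $\sqrt{\Lambda(s,t)}\le\sqrt3\,\bar E+3\beta+2\sqrt{\beta\sigma}$.

Now average (13) over $s\le i\le t-\ell$. The number of terms is $N\ge T/2-\sqrt T+1\ge T/4$. The averages of $E_i$ and of $E_{i+\ell}$ are therefore each at most $2\bar E$. By Cauchy–Schwarz, the average of $\|\tau_i-\tau_{i+\ell}\|^2$ is at most $\ell^2\Lambda(s,t)/N\le4\Lambda(s,t)$. Hence

$$
\gamma(\ell)\le4\bar E+2\beta+2\sqrt{\Lambda(s,t)}\le8\bar E+8\beta+4\sqrt{\beta\sigma}.\qquad∎
$$

## Appendix C. Proof of Theorem 6

**Realizing prescribed gains.** Let $f_t=e_{j_t}-e_0$, which does not depend on the gauge. Given numbers $k_1,\dots,k_{m-1}$, define

$$
b_0=0,\qquad b_t=(1-k_t)b_{t-1}+k_tu^\top f_t,\qquad \nu_t=b_{t-1}u-f_t .
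$$

The entries of $\nu_1,\dots,\nu_{m-1}$ arise from those of $f_1,\dots,f_{m-1}$ by an invertible triangular transformation. They are thus a basis of the same space. So there is a vector $h$, with entries in that space, such that $h-b_tu\perp\nu_t$ for every $1\le t<m$.

Choose the gauge in which $e_j=f_j-h$. Then $\tau_0=h$. By induction, the Schmidt filter has residual $\nu_t$ and error $\tau_t=h-b_tu$ for $t<m$. Indeed, this vector is orthogonal to $\nu_t$ and differs from $\tau_{t-1}$ by a linear function of $\nu_t$. Consequently

$$
u^\top\varepsilon_t=(1-k_t)u^\top\nu_t,\qquad\delta_t=-k_tu^\top\nu_t .
$$

**Choosing the gains.** Take $k_t=1/\ell$ for $t\le m-2$. For $t\le m-1$, the variable $b_{t-1}$ is then a convex combination of the $u^\top f_s$, $s<t$, with mean lag $t-s$ at most $\ell$. The triangle inequality gives $\|u^\top(f_t-f_s)\|\le(1+(t-s)/\ell)\Gamma$. Hence $\|u^\top\nu_t\|\le2\Gamma$. It follows that $E_t\le2\Gamma$ for $t\le m-2$, and

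$$
\Lambda(0,m-2)\le4m\Gamma^2/\ell^2\le16\Gamma^2.
$$

Since $u^\top\nu_{m-1}\ne0$, we can choose $k_{m-1}<0$ so that $E_{m-1}=6\Gamma$. Then $\|\delta_{m-1}\|\le6\Gamma$, and $\Lambda(0,m-1)\le52\Gamma^2$.

**Closing the loop.** Put $b=b_{m-1}=u^\top(\varepsilon_{m-1}+f_{m-1})$. Then $5\Gamma\le\|b\|\le7\Gamma$. The last residual is $\nu_m=bu$, so $\tau_m=h-\Pi_mh$ and $\varepsilon_m=\Pi_mh$. By (5), $\Lambda(0,m-1)=2\langle u^\top h,b\rangle-\|b\|^2$. Therefore

$$
E_m=\frac{\Lambda(0,m-1)+\|b\|^2}{2\|b\|}\le\frac{26\Gamma^2}{\|b\|}+\frac{\|b\|}2\le7.7\,\Gamma.\qquad∎
$$

## Appendix D. Proof of Theorem 7

The assumptions imply $T\ge m\ge1000$.

**Part 1.** For $\ell=\lfloor\sqrt T\rfloor$ we have $\ell\ge\frac{30}{31}\sqrt T$ and $\ell/m\le\frac1{31}$. By (6), $\gamma(\ell)\ge\frac{30}{31}\sqrt r\,T^{1/4}$. Apply Theorems 4 and 5.

**Part 2.** The coordinates decouple, so consider one of them. Scale to $r=1$ and read keyframe indices modulo $m$. Put

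$$
z_t=-\tau_t,\qquad V_t=\|e_t-z_t\|^2,\qquad S_t=\|e_t-z_{t-1}\|^2.
$$

Then $z_0=e_0$ and $z_t=z_{t-1}+k_t(e_t-z_{t-1})$ for a scalar $k_t$, with $z_t\perp e_t-z_{t-1}$.

In the centroid gauge all $\|e_j\|$ are equal. Since $V_t=\|e_t\|^2-\|z_t\|^2$, we obtain $V_t-V_{t-1}=k_t^2S_t$. We also have $V_t=(1-k_t)^2S_t$. Write $V=V_{t-1}$ and $y=(S_t-V)/2$. Whenever $S_t>0$, these two identities give

$$
k_t=\frac y{V+2y},\qquad V_t=V+\frac{y^2}{V+2y}. \tag{14}
$$

Let $M=\sqrt{8T}+1\le m/8$. We show by induction that $V_t^2\le t/2$, and that $z_t=\sum_{i\ge0}p_ie_{t-i}$ for a probability vector $p$ with mean at most $M$. Both claims hold at $t=0$.

The increments $d_t=e_t-e_{t-1}$ satisfy $\langle d_s,d_t\rangle=\mathbf 1[s\equiv t]-1/m$. Thus

$$
\langle e_{t-1}-e_{t-1-i},\,d_t\rangle=-(i\bmod m)/m.
$$

With the weights of $z_{t-1}$, this yields

$$
y=\frac12\Big(1-\frac1m\Big)-\sum_ip_i\frac{i\bmod m}m\ \in\ \Big[\frac14,\frac12\Big].
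$$

In particular $S_t>0$. By (14), $V_t\le V+\frac1{4(V+1)}$, which implies $V_t^2\le V^2+\frac12$. Also $\frac12\ge k_t\ge\frac1{4V+2}\ge\frac1{M+1}$. The new weights are therefore a probability vector with mean at most $(1-k_t)(M+1)\le M$. This completes the induction.

**Part 3.** Here $\tau_0=0$, so $\tau_t=0$ and $\varepsilon_t=-e_{j_t}$ for all $t$. Apply (6). ∎

## Appendix E. Proofs of Theorems 8 and 10

**Theorem 8.** The vector (7) equals $e_{j_0}$ plus the sum of all edge differences. In this gauge, $e_j$ is therefore minus the sum of the differences on the edges *off* the path from $j_0$ to $j$.

Let $\mathcal F_t$ be the span of the entries of $\nu_1,\dots,\nu_t$. By (1)–(3) and induction, $\mathcal F_t$, $a_t$ and $\tau_t+e_{j_t}$ depend only on $a_0$, $\eta$, the noises up to time $t$, and the edges *on* the path to $j_t$. This uses the fact that the route advances. Hence $e_{j_t}\perp\mathcal F_t$.

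Suppose $(a_{t-1},\tau_{t-1})\perp\mathcal F_{t-1}$, which is vacuous for $t=1$. Every term of (1) is then orthogonal to $\mathcal F_{t-1}$. By (3), $(a_t,\tau_t)$ is orthogonal to both $\mathcal F_{t-1}$ and $\nu_t$, hence to $\mathcal F_t$. By (4), so is $\varepsilon_t$.

Each $\nu_t$ differs from the residual of the uncorrected estimate by an element of $\mathcal F_{t-1}$. So $\mathcal F_t$ is the span of all the data. A linear estimate whose error is orthogonal to all the data is the conditional mean, which is the Kalman estimate. ∎

**Theorem 10.**

1. Step 3 computes the covariance of $s-K\nu$ and its cross-covariance with $e$, so it is exact. The update of $a$ is still a projection. The proof of (10), applied to $a$ alone, gives the comparison with VIO.
2. Equations (1), (2), (9) and the update of $a$ form a closed recursion for $a_t$ and the sums $\tau_t+e_j$. The initial values depend on the map only through differences of keyframe errors.
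3. Let $\varepsilon_t^-=x_t^--\tau_{t-1}-e_{j_t}$. By (9), $\varepsilon_t=\varepsilon_t^--\Pi_t\varepsilon_t^-$. So $E_t$ is the distance from $u^\top\varepsilon_t^-$ to the span of $\nu_t$, which is at most $\|v_t\|$.
4. In the gauge (7), $\Pi_te_{j_t}=0$, so (9) agrees with (3) by induction. Theorem 8 and part 2 finish the proof. ∎

## Appendix F. Proof of Theorem 9

Write $x_t=(0,X_t)^\top$. Constants below depend only on $q,r_\theta,\kappa$.

**First-keyframe gauge.** Let $S_t=\operatorname{cov}(B_t^{-1}\nu_t)$. Since $e_0=0$,

$$
\operatorname{cov}(B_t^{-1}e_t)\succeq r_\theta\sum_{i=1}^t\begin{bmatrix}1\\i-t\end{bmatrix}\begin{bmatrix}1\\i-t\end{bmatrix}^\top\succeq c_0\operatorname{diag}(t,t^3)
$$

for large $t$ and some $c_0>0$. The last step holds because the rescaled sum converges to the Gram matrix of $1$ and $z$ on $[-1,0]$.

Projections do not increase covariance, so $\operatorname{cov}(x_t^--\tau_{t-1})\preceq\operatorname{diag}(0,qt)+\kappa I$. After transformation by $B_t^{-1}$, this is at most $C_0\operatorname{diag}(1,t^2)$. The inequality $\operatorname{cov}(y-z)\succeq\frac12\operatorname{cov}(z)-\operatorname{cov}(y)$ now gives, for large $t$ and some $c>0$,

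$$
S_t\succeq c\operatorname{diag}(t,t^3). \tag{15}
$$

Let $\alpha_t=\|\Pi_tX_t^-\|$, so that $\|X_T\|^2=qT-\sum_{t\le T}\alpha_t^2$. For $t\ge2$,

$$
\nu_t=[\varepsilon_{t-1}+B_{t-1}n_{t-1}]-B_{t-1}n_{t-1}+(0,w_t)^\top+B_t\big(n_t-(\varphi_t,\chi_t)^\top\big).
$$

The bracket lies in the span of $\nu_{t-1}$, so it is orthogonal to $X_t^-=X_{t-1}+w_t$. The last term is independent of $X_t^-$. Therefore

$$
\mathbb E[B_t^{-1}\nu_tX_t^-]=(0,q)^\top-B_{-1}\,\mathbb E[n_{t-1}X_{t-1}].
$$

Because $X_{t-1}^-\perp n_{t-1}$, the last expectation has Euclidean length at most $\sqrt\kappa\,\alpha_{t-1}$. The operator norm of $B_{-1}$ is less than $2$. By (15), for all $t$ beyond some $t_1$,

$$
\alpha_t\le\frac q{\sqrt{ct^3}}+2\sqrt{\frac\kappa{ct}}\,\alpha_{t-1}\le\frac q{\sqrt{ct^3}}+\frac{\alpha_{t-1}}2 .
$$

Thus $\alpha_t^2\le2q^2/(ct^3)+\alpha_{t-1}^2/2$. Also $\sum_{t\le t_1}\alpha_t^2\le qt_1$. Summing over $t$ shows that $\sum_t\alpha_t^2\le C$.

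**Last-keyframe gauge.** By Theorem 8 the filter is optimal, so it suffices to exhibit one estimator. Let $(\vartheta_t,\lambda_t)^\top=B_t^{-1}(\tau_0+e_t)$. Then $(\vartheta_0,\lambda_0)^\top=-\eta$ and $\lambda_t=\lambda_{t-1}-\vartheta_{t-1}+\chi_t$. The uncorrected residuals, multiplied by $B_t^{-1}$, have entries

$$
y_t^\theta=-\vartheta_t+n_t^\theta,\qquad y_t^h=X_t^V-\lambda_t+n_t^h .
$$

Hence

$$
y_T^h+\sum_{t=1}^{T-1}y_t^\theta-X_T^V=\vartheta_0-\lambda_0-\sum_{t=1}^T\chi_t+n_T^h+\sum_{t=1}^{T-1}n_t^\theta .
$$

The right side has variance $(r_h+\kappa)T+2\kappa$. ∎
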